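# A Short Proof of Bonnans' Expansion of Optimal Solutions in Smooth Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans described the leading term, of square-root order, of the solutions of a perturbed nonlinear program that has no Lagrange multiplier. His hypotheses are uniqueness of the original solution, boundedness of the perturbed solutions, Gollan's condition on the direction of perturbation, and a weak second-order sufficiency condition. We give a short proof of his theorem, for twice continuously differentiable data, from Taylor's formula, compactness, and the Farkas lemma. Feasible paths come from one unconstrained minimization, and no implicit function or metric regularity theorem is needed. The same lemma gives the companion theorem, in which Lagrange multipliers exist and a stronger second-order condition holds. The assertions about the optimal value are made for perturbed problems that have solutions. This restriction is tacit in the original paper, and an example shows that it cannot simply be omitted.

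**Key Words.** Sensitivity, nonlinear programming, degenerate multipliers, penalty functions.

## 1. Introduction

We study how the solutions of a smooth nonlinear program move when the right-hand side of the constraints is shifted by $\sigma u$, with $\sigma\searrow0$. Shapiro (Ref. 1) analyzed this question under the Mangasarian–Fromovitz hypothesis. Gauvin and Janin (Ref. 2) worked with the directional condition of Gollan (Ref. 3). Under that condition and second-order sufficiency, Bonnans (Ref. 4, Theorem 3.3) treated the case without Lagrange multipliers: the solutions move like $\sigma^{1/2}$, and their leading terms solve a quadratically constrained subproblem. He also treated the case with multipliers (Ref. 4, Theorem 4.2), under an extra hypothesis that is unnecessary by the work of Auslender and Cominetti (Ref. 5). Extensions to abstract constraints are due to Bonnans and Cominetti (Ref. 6); see also Bonnans and Shapiro (Ref. 7, Chapter 4).

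The main difficulty is to turn a feasible point of the subproblem into a feasible path. The proofs known to us first push an approximate path in a direction that creates a margin in the constraints. They then correct it by the implicit function theorem or by a stability theorem of Robinson's type (Refs. 8, 9), and check that the margin survives. In Ref. 4, this takes a primal characterization of Gollan's condition, a path involving the powers $\sigma^{1/2}$, $\sigma$, and $\sigma^{1.3}$, and a correction of order $\sigma^{3/2}$. A second path is built to obtain the preliminary estimates.

Our proof needs neither the margin nor the correction theorem. We minimize the norm of the constraint violation plus the squared distance to the approximate path. If the minimizers were infeasible, their normalized violations would accumulate at a multiplier that Gollan's condition forbids. Equalities and inequalities are handled together, and Gollan's condition is used as it is stated. One passage to the limit then gives both the rate of convergence and the optimality of the leading term. No result of Ref. 4 is used, and two derivatives suffice instead of three.

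The theorems are those of Refs. 4 and 5. Our contribution is the proof of Lemma 2.1 and the reduction of both theorems to it, and its ingredients have a history. Extracting multipliers from normalized violations is McShane's method (Ref. 10). The sign property of such multipliers was exploited by Hestenes (Ref. 11) and by Bertsekas and Ozdaglar (Ref. 12). Closest in technique is the work on error bounds and Hölder stability by Gfrerer and Klatte (Ref. 13), Gfrerer and Mordukhovich (Ref. 14), and Bai, Ye, and Zhang (Ref. 15), which uses auxiliary minimizations and second-order expansions against degenerate multipliers. Expanding the constraint derivative along a direction is familiar from 2-regularity (Ref. 16). The dual form of the subproblem and the normalization argument of Section 3 are standard (Ref. 7).

Section 2 contains the notation and the lemma, and Section 3 proves the main theorem. Section 4, which the main theorem does not need, covers the case with multipliers. Section 5 gives two examples.

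## 2. Preliminaries

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^p$ be twice continuously differentiable, and let $I,J$ partition $\{1,\dots,p\}$. Norms are Euclidean. For $K\subset I$, the relation $y\overset{K}{\ll}z$ means $y_K\le z_K$ and $y_J=z_J$; we omit $K$ when $K=I$. The problem

$$(\mathrm P(u))\qquad \min f(x),\quad\text{s.t.}\quad g(x)\ll u,$$

has feasible set $F(u)$ and solution set $S(u)$. Hypotheses (H1)–(H4) below are hypotheses (1)–(4) of Ref. 4. The first two are

$$S(0)=\{\bar x\},\tag{H1}$$

$$\bigcup_{\|z\|\le\beta}S(z)\ \text{ is bounded for some }\beta>0.\tag{H2}$$

After translations, we may take $\bar x=0$ and $f(0)=0$. Put

$$c=\nabla f(0),\quad A=g'(0),\quad q_i(d)=\tfrac12d^T\nabla^2g_i(0)d,\quad \bar I=\{i\in I;\ g_i(0)=0\}.$$

Let $N$ be the set of $\lambda\in\mathbb R^p$ that are nonnegative on $\bar I$ and zero on $I\setminus\bar I$. The sets of degenerate multipliers and of Lagrange multipliers are

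$$\Lambda_0=\{\lambda\in N;\ \lambda\ne0,\ \lambda^TA=0\},\qquad \Lambda_1=\{\lambda\in N;\ c^T+\lambda^TA=0\}.$$

Fix a direction $u$. Gollan's condition is

$$\lambda^Tu>0,\qquad\text{for all }\lambda\in\Lambda_0.\tag{H3}$$

We write

$$v(\sigma)=\inf\mathrm P(\sigma u),\qquad \Sigma=\{\sigma>0;\ S(\sigma u)\neq\emptyset\}.$$

A path is a family of points indexed by all sufficiently small positive values of the parameter. As in the statements of Ref. 4, no continuity is asserted.

By Taylor's formula,

$$\lambda^Tg(x)=\lambda^Tq(x)+o(\|x\|^2),\qquad\text{for each }\lambda\in\Lambda_0.\tag{1}$$

This suggests the following set of directions:

$$D=\{d\in\mathbb R^n;\ Ad\overset{\bar I}{\ll}0,\ \ \lambda^Tq(d)\le\lambda^Tu\ \text{ for all }\lambda\in\Lambda_0\}.$$

Suppose that $Ad\overset{\bar I}{\ll}0$, and put $I(d)=\{i\in\bar I;\ (Ad)_i=0\}$. For $\lambda\in\Lambda_0$, the numbers $\lambda_i(Ad)_i$ are nonpositive and sum to zero. Therefore,

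$$\text{every }\lambda\in\Lambda_0\text{ vanishes on }I\setminus I(d).\tag{2}$$

The Farkas lemma states that a linear system $Aw\overset{K}{\ll}b$ is solvable if and only if $\lambda^Tb\ge0$ whenever $\lambda^TA=0$, $\lambda_K\ge0$, and $\lambda_{I\setminus K}=0$. In view of (2), for $d$ as above it gives

$$d\in D\iff Aw+q(d)\overset{I(d)}{\ll}u\ \text{ for some }w\in\mathbb R^n.\tag{3}$$

The next lemma involves only the constraints. It requires $g(0)\ll0$, but not (H1) or (H2).

**Lemma 2.1.** Let $d\in D$. Assume (H3), or merely that $\lambda^Tu>0$ for those $\lambda\in\Lambda_0$ with $\lambda^Tq(d)=0$. Then there is a path $x_t=td+o(t)$ with $x_t\in F(t^2u)$.

**Proof.** Let $r_t(x)$ be the vector of constraint violations, with components

$$(g_i(x)-t^2u_i)^+,\ \ i\in I,\qquad\quad g_i(x)-t^2u_i,\ \ i\in J.$$

Along any path $td+o(t)$, the components indexed by $I\setminus I(d)$ vanish for small $t$, because for these indices $g_i(0)<0$ or $(Ad)_i<0$. Take $w$ from (3) and put $y_t=td+t^2w$. For $i\in I(d)\cup J$, we have $g_i(y_t)=t^2(Aw+q(d))_i+o(t^2)$. Hence $r_t(y_t)=o(t^2)$.

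Let $x_t$ minimize over $\mathbb R^n$ the continuous coercive function

$$\|r_t(x)\|+\|x-y_t\|^2.\tag{4}$$

Then $\|x_t-y_t\|^2\le\|r_t(y_t)\|=o(t^2)$, so $x_t=td+o(t)$. It remains to show that $r_t(x_t)=0$ for all small $t$.

Suppose not. Then, along some sequence $t\searrow0$, the vectors $\lambda_t=r_t(x_t)/\|r_t(x_t)\|$ are defined and converge to a unit vector $\lambda\in N$. Since $\|r_t\|^2$ has derivative $2r_t^Tg'$, the function (4) is differentiable at $x_t$, and

$$\lambda_t^Tg'(x_t)=2(y_t-x_t)^T=o(t).\tag{5}$$

In the limit $\lambda^TA=0$, so $\lambda\in\Lambda_0$. Moreover, $\lambda_t^TAd=0$, because $\lambda_t$ is supported on $I(d)\cup J$, where $Ad$ vanishes. Applying (5) to $d$ and using $g'(x_t)d=Ad+2tq(d)+o(t)$, we find

$$\lambda^Tq(d)=0.$$

Finally, if $\lambda_i\ne0$, then $g_i(x_t)-t^2u_i$ eventually has the sign of $\lambda_i$. With (1), this gives

$$0\le\lambda^T\big(g(x_t)-t^2u\big)=t^2\big(\lambda^Tq(d)-\lambda^Tu\big)+o(t^2).$$

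Thus $\lambda^Tu\le\lambda^Tq(d)=0$, contrary to the hypothesis. □

## 3. The Case $\Lambda_1=\emptyset$

The critical cone is

$$C=\{d\in\mathbb R^n;\ c^Td\le0,\ Ad\overset{\bar I}{\ll}0\}.$$

When $\Lambda_1=\emptyset$, every Fritz John multiplier is degenerate, so the weak second-order sufficiency condition reads:

$$\text{for each }d\in C\setminus\{0\},\text{ some }\lambda\in\Lambda_0\text{ satisfies }\lambda^Tq(d)>0.\tag{H4}$$

Bonnans' subproblem is

$$(\mathrm{SP}(u))\qquad\min_{d,w}\ c^Td,\quad\text{s.t.}\quad d\in C^0,\quad Aw+q(d)\overset{I(d)}{\ll}u,$$

where

$$C^0=\{d\in C\setminus\{0\};\ \exists\lambda\in\Lambda_0,\ \lambda_i>0\Rightarrow(Ad)_i=0\}.$$

**Theorem 3.1** (Ref. 4, Theorems 3.2 and 3.3). Assume (H1)–(H4) and $\Lambda_1=\emptyset$.

(i) If $\sigma_k\searrow0$ and $x_k\in S(\sigma_ku)$, then the sequence $\sigma_k^{-1/2}(x_k-\bar x)$ is bounded. Each of its limit points is the first component of a solution $(d,w)$ of $\mathrm{SP}(u)$.

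(ii) For every feasible pair $(d,w)$ of $\mathrm{SP}(u)$, there is a path $x(\sigma)=\bar x+\sigma^{1/2}d+o(\sigma^{1/2})$ with $x(\sigma)\in F(\sigma u)$. If the pair is optimal, then

$$f(x(\sigma))=v(\sigma)+o(\sigma^{1/2}),\qquad\text{as }\sigma\searrow0\text{ in }\Sigma.$$

**Proof.** (a) By (H4) and (2), $C^0=C\setminus\{0\}$. By (3), the first components of the feasible pairs are therefore the nonzero $d\in D$ with $c^Td\le0$. Lemma 2.1, with $t=\sigma^{1/2}$, gives the path in (ii).

Since $\Lambda_1=\emptyset$, the Farkas lemma provides $e$ with $Ae\overset{\bar I}{\ll}0$ and $c^Te\le-1$. The unit vectors of $\Lambda_0$ form a compact set, on which $\lambda^Tq(e)$ is bounded and, by (H3), $\lambda^Tu$ has a positive lower bound. Hence $\varepsilon e\in D$ for small $\varepsilon>0$, and $\inf_{d\in D}c^Td<0$. Consequently, the first components of the solutions of $\mathrm{SP}(u)$ are exactly the minimizers of $c^Td$ over $D$.

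(b) Let $x_k$ be as in (i), and put $t_k=\sigma_k^{1/2}$. Comparison with the paths of Lemma 2.1 gives

$$f(x_k)\le t_kc^Te+o(t_k),\qquad\text{for each }e\in D.\tag{6}$$

The sequence $x_k$ is bounded by (H2), and its limit points lie in $F(0)$ and have cost at most $0$. Thus $x_k\to0$ by (H1).

Put $\rho_k=\|x_k\|+t_k$, and pass to a subsequence along which $(x_k,t_k)/\rho_k\to(h,\tau)\ne(0,0)$. Divide $g(x_k)\ll t_k^2u$ and (6) by $\rho_k$. For $\lambda\in\Lambda_0$, divide $\lambda^Tg(x_k)\le t_k^2\lambda^Tu$ by $\rho_k^2$ and use (1). In the limit,

$$Ah\overset{\bar I}{\ll}0,\qquad c^Th\le\tau c^Te\quad(e\in D),\qquad\lambda^Tq(h)\le\tau^2\lambda^Tu\quad(\lambda\in\Lambda_0).\tag{7}$$

If $\tau=0$, then $h\in C\setminus\{0\}$ and (7) contradicts (H4). So $\tau>0$, and (7) says that $d=h/\tau$ is a minimizer of $c^Td$ over $D$. Along the subsequence,

$$x_k/t_k\to d,\qquad v(\sigma_k)/t_k=f(x_k)/t_k\to c^Td=\inf\mathrm{SP}(u).$$

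The argument applies to every subsequence of every sequence as in (i). With (a), this proves (i), and also that $v(\sigma)/\sigma^{1/2}\to\inf\mathrm{SP}(u)$ as $\sigma\searrow0$ in $\Sigma$. The path in (ii) has cost $\sigma^{1/2}c^Td+o(\sigma^{1/2})$, so the last assertion follows. □

**Remark 3.1.**

(i) Ref. 4 does not display the restriction $\sigma\in\Sigma$, but its proof takes the existence of perturbed solutions for granted. Without some such assumption, the last assertion is false (Example 5.1).

(ii) The proof gives that assertion in every case in which it is true. Part (b) uses only that the points $x_k\in F(\sigma_ku)$ are bounded and satisfy $f(x_k)=v(\sigma_k)+o(\sigma_k^{1/2})$. So the assertion holds along any sequence $\sigma_k$ for which such points exist. Conversely, if it holds along $\sigma_k$, the path itself supplies such points.

(iii) Theorem 3.1 and Corollary 3.1 of Ref. 4 also follow. Lemma 2.1, applied to the direction $\varepsilon e$ of part (a), gives $\limsup_{\sigma\searrow0}v(\sigma)/\sigma^{1/2}<0$ without (H4). Under (H4), the limit points in Theorem 3.1(i) are nonzero, so $\|x_k-\bar x\|$ is exactly of order $\sigma_k^{1/2}$.

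## 4. The Case $\Lambda_1\ne\emptyset$

Assume (H3) and $\Lambda_1\neq\emptyset$. The closed sets $\{\lambda\in\Lambda_1;\ \lambda^Tu\le a\}$ are bounded, since normalizing an unbounded sequence in one of them would produce $\lambda\in\Lambda_0$ with $\lambda^Tu\le0$. Hence

$$\mu=\max\{-\lambda^Tu;\ \lambda\in\Lambda_1\}$$

is attained on a nonempty compact set $\Lambda^*$. By linear programming duality, the problem

$$\min c^Td,\quad\text{s.t.}\quad Ad\overset{\bar I}{\ll}u,$$

has value $\mu$ and a nonempty solution set $C^*$. Put

$$H(\lambda)=\nabla^2f(0)+\sum_{i=1}^p\lambda_i\nabla^2g_i(0),\qquad Q^*(d)=\max_{\lambda\in\Lambda^*}d^TH(\lambda)d.$$

Let $F^*(\sigma u)$ be the set of $x\in F(\sigma u)$ such that $\lambda^T(g(x)-\sigma u)=0$ for some $\lambda\in\Lambda^*$. The extra hypothesis $\mathrm{DQ}^*(u)$ of Ref. 4 asks that every $d\in C^*$ admit a path $\sigma d+o(\sigma)$ in $F^*(\sigma u)$.

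**Theorem 4.1** (Ref. 4, Theorems 4.1 and 4.2; Ref. 5). Assume (H1)–(H3), $\Lambda_1\ne\emptyset$, and $Q^*>0$ on $C\setminus\{0\}$.

(i) If $\sigma_k\searrow0$ and $x_k\in S(\sigma_ku)$, then $(x_k-\bar x)/\sigma_k$ is bounded, and its limit points minimize $Q^*$ over $C^*$.

(ii) For every minimizer $d$ of $Q^*$ over $C^*$, there is a path $x(\sigma)=\bar x+\sigma d+o(\sigma)$ in $F(\sigma u)$ with

$$f(x(\sigma))=v(\sigma)+o(\sigma^2),\qquad\text{as }\sigma\searrow0\text{ in }\Sigma.$$

Under $\mathrm{DQ}^*(u)$, the path can be taken in $F^*(\sigma u)$.

**Proof.** (a) Expanding the Lagrangian, uniformly over the compact set $\Lambda^*$, we get

$$f(x)+\max_{\lambda\in\Lambda^*}\lambda^T(g(x)-\sigma u)=\sigma\mu+\tfrac12Q^*(x)+o(\|x\|^2),\tag{8}$$

with a remainder independent of $\sigma$. The maximum is nonpositive on $F(\sigma u)$ and zero on $F^*(\sigma u)$. We claim that every $e\in C^*$ has a path $x(\sigma)=\sigma e+o(\sigma)$ in $F(\sigma u)$ with

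$$f(x(\sigma))\le\sigma\mu+\tfrac12\sigma^2Q^*(e)+o(\sigma^2).\tag{9}$$

Under $\mathrm{DQ}^*(u)$, the given path in $F^*(\sigma u)$ has this property by (8).

In general, fix $\gamma>\frac12Q^*(e)$ and consider the following system in $(x,s)$:

$$f(x)-s\mu\le t^2\gamma,\qquad g(x)-su\ll0,\qquad s^2=t^2.$$

We apply Lemma 2.1 to it at the origin, with the perturbation $(\gamma,0,1)$ and the direction $(e,1)$, which satisfies the linearized constraints. A degenerate multiplier of this system is a nonzero triple $(\lambda_0,\lambda,\nu)\in\mathbb R_+\times N\times\mathbb R$ with

$$\lambda_0c^T+\lambda^TA=0,\qquad\lambda_0\mu+\lambda^Tu=0.$$

Let $a$ and $b$ be the numbers that play the roles of $\lambda^Tq(d)$ and $\lambda^Tu$ in the lemma. If $\lambda_0=0$, then $\lambda=0$ by (H3), so $a=b=\nu\ne0$. Otherwise, we may scale to $\lambda_0=1$. Then $\lambda\in\Lambda^*$ and

$$a=\tfrac12e^TH(\lambda)e+\nu<\gamma+\nu=b.$$

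In both cases $a\le b$, and $a=0$ implies $b>0$. The lemma therefore gives solutions $(x_t,s_t)=t(e,1)+o(t)$. The last constraint forces $s_t=t$ for small $t$, so $x_t\in F(tu)$ and $f(x_t)\le t\mu+t^2\gamma$.

Take such a path for each $\gamma=\frac12Q^*(e)+1/j$. Choose $\delta_j\searrow0$ so that, for $t\le\delta_j$, the $j$th path has these properties and lies within $t/j$ of $te$. Using the $j$th path on $(\delta_{j+1},\delta_j]$ proves the claim.

(b) Let $x_k$ be as in (i). For each $e\in C^*$, the cost $f(x_k)$ obeys the bound (9) with $\sigma=\sigma_k$. Hence $x_k\to0$ by (H1) and (H2). Put $\rho_k=\|x_k\|+\sigma_k$, and take a subsequence with $(x_k,\sigma_k)/\rho_k\to(h,\tau)\neq(0,0)$. Feasibility, (8), and (9) give

$$Ah\overset{\bar I}{\ll}\tau u,\qquad c^Th\le\tau\mu,\qquad Q^*(h)\le\tau^2Q^*(e)\quad(e\in C^*).$$

Positivity of $Q^*$ on $C\setminus\{0\}$ excludes $\tau=0$. Thus $x_k/\sigma_k\to h/\tau$, which minimizes $Q^*$ over $C^*$. By (8), along the subsequence,

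$$v(\sigma_k)\ge\sigma_k\mu+\tfrac12\sigma_k^2\min_{C^*}Q^*+o(\sigma_k^2).$$

Since the argument applies to every subsequence, (i) holds and this lower bound is valid as $\sigma\searrow0$ in $\Sigma$. Together with (9) and $v(\sigma)\le f(x(\sigma))$, it proves (ii). □

## 5. Examples

The first example concerns the restriction $\sigma\in\Sigma$. The second illustrates the size of the correction in Lemma 2.1.

**Example 5.1.** Consider

$$\min x,\quad\text{s.t.}\quad x^2/(1+x^4)\le\sigma,$$

so that $u=1$. The feasible set is empty for $\sigma<0$, equals $\{0\}$ for $\sigma=0$, and is unbounded below for $\sigma>0$. No perturbed problem has a solution, and (H1), (H2) hold. We have $\Lambda_1=\emptyset$, $\Lambda_0=(0,\infty)$, and $q(d)=d^2$, so (H3) and (H4) hold too. The pair $(-1,0)$ solves $\mathrm{SP}(1)$, yet $v(\sigma)=-\infty$ for all $\sigma>0$. Thus (H1)–(H4) alone do not give the last assertion of Theorem 3.1 for unrestricted $\sigma$. With the cost $x^2-x^4$, we have $\Lambda^*=\{0\}$ and $Q^*(d)=2d^2$, and the same observation applies to Theorem 4.1.

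**Example 5.2.** Consider

$$\min x,\quad\text{s.t.}\quad x^2-x^3+x^4\le\sigma.$$

All the hypotheses of Theorem 3.1 hold with $u=1$. Here $\Sigma=(0,\infty)$ and $D=[-1,1]$, and the optimal direction is $d=-1$. With $w=0$ and $\sigma=t^2$, the point $y_t=-t$ violates the constraint by $t^3+t^4$. The feasible set is an interval whose left endpoint, the exact solution, is $-t+t^2/2+O(t^3)$. So the distance from $y_t$ to the feasible set is not bounded by any constant multiple of the violation. Minimizing (4) gives a correction no larger than the square root of the violation. This is $o(t)$, which is all that the theorem requires.

## References

1. SHAPIRO, A., *Sensitivity Analysis of Nonlinear Programs and Differentiability Properties of Metric Projections*, SIAM Journal on Control and Optimization, Vol. 26, pp. 628–645, 1988.
2. GAUVIN, J., and JANIN, R., *Directional Behaviour of Optimal Solutions in Nonlinear Mathematical Programming*, Mathematics of Operations Research, Vol. 13, pp. 629–649, 1988.
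3. GOLLAN, B., *On the Marginal Function in Nonlinear Programming*, Mathematics of Operations Research, Vol. 9, pp. 208–221, 1984.
4. BONNANS, J. F., *Directional Derivatives of Optimal Solutions in Smooth Nonlinear Programming*, Journal of Optimization Theory and Applications, Vol. 73, pp. 27–45, 1992.
5. AUSLENDER, A., and COMINETTI, R., *First and Second Order Sensitivity Analysis of Nonlinear Programs under Directional Constraint Qualification Conditions*, Optimization, Vol. 21, pp. 351–363, 1990.
6. BONNANS, J. F., and COMINETTI, R., *Perturbed Optimization in Banach Spaces, Parts I and II*, SIAM Journal on Control and Optimization, Vol. 34, pp. 1151–1171 and 1172–1189, 1996.
7. BONNANS, J. F., and SHAPIRO, A., *Perturbation Analysis of Optimization Problems*, Springer, New York, New York, 2000.
8. ROBINSON, S. M., *Stability Theory for Systems of Inequalities, Part 2: Differentiable Nonlinear Systems*, SIAM Journal on Numerical Analysis, Vol. 13, pp. 497–513, 1976.
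9. ARUTYUNOV, A. V., and IZMAILOV, A. F., *Directional Stability Theorem and Directional Metric Regularity*, Mathematics of Operations Research, Vol. 31, pp. 526–543, 2006.
10. MCSHANE, E. J., *The Lagrange Multiplier Rule*, American Mathematical Monthly, Vol. 80, pp. 922–925, 1973.
11. HESTENES, M. R., *Optimization Theory: The Finite Dimensional Case*, Wiley, New York, New York, 1975.
12. BERTSEKAS, D. P., and OZDAGLAR, A. E., *Pseudonormality and a Lagrange Multiplier Theory for Constrained Optimization*, Journal of Optimization Theory and Applications, Vol. 114, pp. 287–343, 2002.
13. GFRERER, H., and KLATTE, D., *Lipschitz and Hölder Stability of Optimization Problems and Generalized Equations*, Mathematical Programming, Vol. 158, pp. 35–75, 2016; arXiv:1611.08227.
14. GFRERER, H., and MORDUKHOVICH, B. S., *Robinson Stability of Parametric Constraint Systems via Variational Analysis*, SIAM Journal on Optimization, Vol. 27, pp. 438–465, 2017; arXiv:1609.02238.
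15. BAI, K., YE, J. J., and ZHANG, J., *Directional Quasi-/Pseudo-Normality as Sufficient Conditions for Metric Subregularity*, SIAM Journal on Optimization, Vol. 29, pp. 2625–2649, 2019.
16. ARUTYUNOV, A. V., *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer, Dordrecht, Netherlands, 2000.
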